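# Recovering Traffic and Anomaly Maps from a Minimal Number of Flow Counts

Claude

*Autonomous unpublished manuscript*

**Abstract.** Low-rank nominal traffic and sparse anomalies can be estimated jointly from link counts and sampled flow counts by nuclear- and $\ell_1$-norm minimization. For $F$ flows and $T$ time slots, the exact-recovery theorem of Mardani and Giannakis requires a constant fraction of all $FT$ flow counts. This paper determines how many are needed when the routes are spread out. Let $r$ be the rank of the traffic and $d$ the nullity of the routing matrix. After a small weight $\omega$ is placed on the routing nullspace, the convex program succeeds for every sampling pattern that identifies the traffic at all. Exactly $rd$ flow counts then suffice, whatever the horizon, and no method can use fewer. The original program ($\omega=1$) succeeds with a vanishing fraction of random samples, even if the anomalies are placed after the samples are drawn. For random traffic, evenly spread anomalies, and routing leverages bounded below, the required number of samples is $\Theta(rd(1+\omega^2T/F))$, with no logarithmic gap once $r,d\ge\log^3(F+T)$. Long anomalous bursts provably raise this number for the original program.

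**Index Terms:** Network tomography, low rank, sparsity, convex optimization, sample complexity.

## I. Introduction

A network operator who wants maps of nominal and anomalous origin-destination traffic has two kinds of data: (D1) link counts, which are cheap but superimpose many flows; and (D2) flow counts, which are direct but costly. Mardani and Giannakis [1] combined the two in one convex program and gave deterministic conditions for exact recovery. They left two questions open. Which networks and traffic ensembles admit a recovery guarantee? How few flow counts suffice for a given routing matrix? Their conditions cannot settle the second question, because they force every flow to be sampled a constant fraction of the time (Lemma 1).

Other guarantees mostly use one kind of data. From (D1), the anomalies can be recovered [2], but the nominal flows cannot. From (D2), anomaly-free traffic of coherence $\mu$ is recovered with $O(\mu r(F+T)\log(F+T))$ samples, a rate recently proved in [3], [4] and minimax optimal for square matrices. Robust completion [5], [6] tolerates corrupted samples, but cannot reveal unsampled anomalies. Compressive low-rank-plus-sparse recovery [7], [8] assumes uniformly random or nearly isometric measurements, whereas a routing matrix has the same nullspace in every slot. Completion under additional linear constraints is studied in [9], without anomalies. Finally, it is well known that a low-rank matrix can be found in two stages, by first learning one of its subspaces and then solving for the coefficients [10], [11]. That idea, together with [2], suggests $rd$ as the benchmark. It does not say what a joint convex estimator needs.

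The present work answers both questions for a family of estimators that includes the one in [1]. The main device is a dual certificate in which the link counts handle the anomalies, while the flow counts handle only the $rd$ traffic parameters that the links cannot see. Sparse sampling puts large spikes in such a certificate, which conflict with the $\ell_1$ penalty. These spikes are spread out using the link counts. The outcome is a necessary and sufficient condition on the sampling pattern (Theorem 1), a guarantee for the original program under sparse random sampling (Theorem 2), and matching upper and lower bounds on the number of samples (Theorem 3).

Sections II and III describe the model and the estimator. Sections IV and V state the guarantees, and Section VI concludes. The main proofs are in the Appendix.

*Notation:* $(\cdot)'$ and $(\cdot)^\dagger$ are the transpose and pseudoinverse. The spectral, Frobenius, and nuclear norms are $\|\cdot\|$, $\|\cdot\|_{\rm F}$, and $\|\cdot\|_*$. The norms $\|\cdot\|_1$ and $\|\cdot\|_\infty$ are entrywise, and $\gamma(M)$ is the largest Euclidean norm of a row of $M$. The operator $\mathcal P_\Pi$ zeroes the entries outside $\Pi$. Throughout, $n:=F+T$, and the positive constants $c,C$ may change from line to line.

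## II. Preliminaries and Problem Statement

Let $R\in\mathbb R^{L\times F}$ be the routing matrix, and let $\Pi\subseteq[F]\times[T]$ index the sampled flow counts. The noiseless data are
$$Y=R(X_0+A_0),\qquad Z_\Pi=\mathcal P_\Pi(X_0+A_0).$$
The nominal traffic has rank $r\ge1$ and compact singular value decomposition $X_0=U\Sigma V'$. The rows of $V$ are denoted by $v_t'$.

The anomaly matrix $A_0$ has support $\Omega$. It belongs to the class $\mathcal A$ of matrices with at most $k_c$ nonzeros per column and $k_r$ per row, where $1\le k_c\le F$ and $1\le k_r\le T$. Signs and magnitudes are arbitrary. Put $k:=\sqrt{k_ck_r}$. (The theorem in [1] states only a column bound, but its proof uses a row bound too.)

Let $P$ be the orthogonal projector onto the row space of $R$. Put $Q:=I-P$ and $d:=\operatorname{rank}Q\ge1$. The goal is to recover $(X_0,A_0)$ with $|\Pi|$ as small as possible.

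## III. A Weighted Estimator of Traffic and Anomalies

For $0<\omega\le1$, set $D:=P+\omega Q$ and consider
$$(\mathrm P_\omega)\qquad\min_{X,A}\ \|DX\|_*+\lambda\|A\|_1\quad\text{s. to}\quad Y=R(X+A),\ \ Z_\Pi=\mathcal P_\Pi(X+A).$$
The program *recovers* $(X_0,A_0)$ if this pair is its unique minimizer. The choice $\omega=1$ is program (P2) of [1]. Weights of this form were used in [12] to encode prior knowledge of singular subspaces. Here the weighted subspace depends only on $R$.

The next lemma gives the baseline for comparison.

**Lemma 1.** *If $\gamma(V)^2\le\mu r/T$ and the hypotheses of [1, Theorem 1] hold, then every flow is sampled in at least $5T/(9\mu)$ slots.*

*Proof.* In the notation of [1], the hypotheses give $ge/f<1-\alpha$, where $g\ge\xi$, $e\ge1$, and $0<f\le1-\xi^2(1-\alpha^2)$. If $\xi\ge2/3$, then $\xi<(1-\alpha)(5+4\alpha^2)/9\le5/9$, a contradiction. Hence $\xi<2/3$. By the definition of $\xi$, each matrix $e_i(Ve_j)'$ keeps at least $5/9$ of its squared norm on $\Pi$. Summing over $j$ gives $\sum_{t:(i,t)\in\Pi}\|v_t\|^2\ge5r/9$. ∎

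## IV. Reconstruction Guarantees

Assume in this section that $\sigma:=\sigma_{\min}(PU)>0$, that is, $\operatorname{rank}(RX_0)=r$.

### A. Identifiability

Define
$$\zeta:=\min\{\|\mathcal P_\Pi(ZV')\|_{\rm F}:\ Z\in\mathbb R^{F\times r},\ RZ=0,\ \|Z\|_{\rm F}=1\}.$$

**Lemma 2.** *Suppose $A_0$ is revealed. Then $X_0$ is the only matrix of rank at most $r$ consistent with the data if and only if $\zeta>0$. The smallest patterns with $\zeta>0$ have exactly $rd$ elements.*

*Proof.* If $\zeta=0$ and $Z$ attains the minimum, all matrices $X_0+sZV'$ give the same data. Conversely, let $X$ be consistent and have rank at most $r$. Since $RX=RX_0$ has rank $r$, the row space of $X$ is spanned by $V$. Thus $X-X_0=ZV'$ with $RZ=0$, and $\zeta>0$ forces $Z=0$.

The admissible $Z$ form a space of dimension $rd$, so $\zeta>0$ requires $|\Pi|\ge rd$. For equality, take $\Pi=\mathcal I\times\mathcal J$, where the complement of $\mathcal I$ indexes a column basis of $R$, and $\mathcal J$ indexes $r$ independent rows of $V$. If $ZV'$ vanishes on $\Pi$, the rows of $Z$ in $\mathcal I$ vanish, and $RZ=0$ gives $Z=0$. ∎

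### B. Incoherence Measures

Introduce
$$\tilde U:=PU(U'PU)^{-1/2},\quad J:=PU(U'PU)^{-1},\quad K:=I-JU',\quad\bar P:=P-\tilde U\tilde U'.$$
The matrix $\bar P$ projects onto the vectors in the row space of $R$ that are orthogonal to $U$. Direct computation gives
$$U'K=0,\quad QK=Q,\quad KP=\bar P,\quad\bar PKQ=0,\quad KQU=U-J,\quad\|K\|\le2/\sigma.\tag{1}$$
Let $\mu\ge1$ satisfy
$$\gamma(U)^2,\ \gamma(\tilde U)^2\le\mu r/F,\qquad\gamma(V)^2\le\mu r/T.$$
Note that $\gamma(J)\le\gamma(\tilde U)/\sigma$.

To measure how spread out the routes are, fix any $F\times F$ matrix $\Theta$ with $\Theta=\bar P\Theta$, and let
$$\beta:=\|\Theta-I\|_\infty,\qquad\kappa\ge\|\Theta\|.$$
This adapts the verifiable sparse-recovery conditions of [13]. One choice is $\Theta=\bar P\operatorname{diag}(P)^{-1}$.

Another choice is expressed through the paths. Suppose $R$ is binary, each flow crosses $p$ links, and two flows share at most $\ell$ links. Let $\hat U$ be an orthonormal basis for the range of $RU$. Then $\Theta=p^{-1}R'(I-\hat U\hat U')R$ has $\beta\le\ell/p+p\gamma(\hat U)^2$, and $\kappa$ can be taken as the largest number of flows on a link.

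The recovery conditions are
$$\text{(I)}\quad2\sqrt{\mu r}\,k_c\beta+\frac{\mu rk_r}{T}\le\frac14,\qquad\qquad\text{(II)}\quad120\,\kappa k\mu r\le\sigma\sqrt{FT}.$$
Neither involves $\Pi$, and both are directly computable from $R,U,V,\Theta$.

### C. Main Result

**Theorem 1.** *Assume (I) and (II), and put $\lambda=1/(4\kappa k)$. For every pattern $\Pi$ with $\zeta>0$ and every*
$$0<\omega\le\min\Big\{\frac{\sigma^2\zeta}{4\sqrt r},\ \frac1{5\kappa k}\Big\},$$
*program $(\mathrm P_\omega)$ recovers $(X_0,A_0)$ for all $A_0\in\mathcal A$. In particular, $rd$ flow counts suffice. If $\zeta=0$, as happens whenever $|\Pi|<rd$, the data do not determine $X_0$ even when $A_0$ is known.*

Unknown anomalies therefore cost no additional flow counts. For generic $V$, it is enough to monitor $d$ flows, selected from $R$ alone, during the first $r$ slots.

Conditions (I) and (II) can be replaced by the standard certificate for recovering the anomalies from link counts alone (cf. [2, Lemma 2]).

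**Proposition 1.** *Let $\Gamma_0$ be the rank-$r$ polar factor of $PX_0$. Suppose that:*

1. *$\bar PE(I-VV')\ne0$ for every nonzero $E$ supported on $\Omega$.*
2. *There is $W_0=\bar PW_0(I-VV')$ with $\|W_0\|<1$ such that $\Gamma_0+W_0$ equals $\lambda\operatorname{sgn}(A_0)$ on $\Omega$ and has magnitude less than $\lambda$ elsewhere.*

*If $\zeta>0$, then $(\mathrm P_\omega)$ recovers $(X_0,A_0)$ for all sufficiently small $\omega>0$.*

### D. Randomly Sampled Flows

The next result holds for all weights, including $\omega=1$. Choose $w\in\mathbb R_+^F$ such that $\Psi:=Q\operatorname{diag}(w)$ obeys
$$\tfrac19Q\preceq\Psi\Psi'\preceq Q.\tag{2}$$
Only the flows in $\mathcal I:=\operatorname{supp}(w)$ are monitored. The all-ones vector satisfies (2). The sparsification theorem of [14], applied to the columns of $Q$, gives a vector satisfying (2) with $|\mathcal I|\le4d$. Put
$$G:=(K-\Theta)\operatorname{diag}(w),\qquad\bar\omega:=\min\{1,\omega/\sigma\}.$$

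**Theorem 2.** *Assume (I), (II), (2), and $\gamma(\Psi^\dagger U)\le2\sqrt{\mu r/F}$. Put $\lambda=1/(4\kappa k)$. Let each element of $\mathcal I\times[T]$ be sampled independently with probability*
$$\pi\ge\min\Big\{1,\ C\mu r\log n\Big[\frac1T+\bar\omega^2\|G\|^2\Big(\frac1F+\frac1T\Big)+\frac{\bar\omega^2\kappa^2k^2\|G\|_\infty^2}{T}\Big]\Big\},\tag{3}$$
*where $C$ is an absolute constant. With probability at least $1-n^{-2}$, program $(\mathrm P_\omega)$ recovers $(X_0,A_0)$ simultaneously for all $A_0\in\mathcal A$.*

**Remark 1 (Uniform sampling).** For the all-ones vector, $\Psi^\dagger U=U-\tilde U\tilde U'U$, so the extra hypothesis is automatic. Moreover, $\|G\|\le\kappa+2/\sigma$ and $\|G\|_\infty\le\beta+\mu r/(\sigma F)$. Take $F=T$ and $k_c=k_r$, with $\kappa$ and $1/\sigma$ bounded. Then (I) and (II) give $k\|G\|_\infty=O(1)$. The program of [1] thus needs only $O(\mu rF\log F)$ uniform samples, compared with the $5F^2/(9\mu)$ required by Lemma 1.

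**Remark 2 (Scope).** The hypotheses here and in [1] are not nested. The conditions of [1] can admit anomalies that the links do not resolve, provided those anomalies are sampled directly. Here the links must resolve them, as they must in any slot without flow counts.

## V. Sharp Sampling Rates for Random Traffic

Fix $\Sigma$, with $r<F$. Let $U$ and $V$ be independent and uniformly distributed matrices with orthonormal columns, as in the random orthogonal model of [15].

Call a random pattern $\Pi$, independent of $(U,V)$, *adequate* if for some $\lambda>0$, with probability at least $11/12$, program $(\mathrm P_\omega)$ recovers $(X_0,A_0)$ for all $A_0\in\mathcal A$. Let $m^\star(\omega)$ be the infimum of $\mathbb E|\Pi|$ over adequate patterns. Define
$$\varepsilon:=\max_{f\ne g}\frac{|P_{fg}|}{\sqrt{Q_{gg}}}+\frac rF,\qquad0/0:=0.$$

**Theorem 3.** *Let $0<\omega\le1$.*

*(a) For every routing matrix,*
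$$m^\star(\omega)\ge\frac{rd}2\max\Big\{1,\ \frac{\omega^2T}F,\ \frac{\omega^4k^2d}{F^2}\Big\}.$$

*(b) For each $\varrho>0$ there are $c,C>0$, depending only on $\varrho$, with the following property. If $\min_fP_{ff}\ge\varrho$, $\min\{r,d\}\ge\log^3n$, $k_c\le c/(\varepsilon\sqrt r)$, and $k_r\le cT/r$, then*
$$m^\star(\omega)\le C\,rd\Big[1+\omega^2\Big(\frac TF+k^2\varepsilon^2\log^2n\Big)\Big].$$

*(c) If, in addition to the hypotheses of (b), the anomalies are evenly spread in the sense that $k_r\le k_c(1+T/F)$, then*
$$m^\star(\omega)=\Theta\big(rd\,(1+\omega^2T/F)\big).$$

For the original program, part (c) reads $m^\star(1)\asymp(d/F)\,r(F+T)$. Link counts thus reduce the matrix-completion count $r(F+T)$ by the factor $d/F$, and no choice of $\lambda$ or of a traffic-independent schedule does better. A weight $\omega\le\sqrt{F/T}$ removes the dependence on the horizon.

**Remark 3 (Satisfiability and bursts).** Let $q$ be an odd prime. Consider $p=(q+1)/2$ consecutive stages, each with $q$ parallel links. Index $F=q^2$ flows by $(x,y)\in\mathbb Z_q^2$, and send flow $(x,y)$ through link $x+jy$ in stage $j$.

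Mean-zero functions of $x+jy$ are orthogonal for distinct $j$. Hence
$$P=q^{-1}R'R-(p-1)q^{-2}\mathbf 1\mathbf 1'.$$
Two flows share at most one link, so $P_{ff}>1/2$, $d=(F-1)/2$, and $\varepsilon\le F^{-1/2}+r/F$.

For $\log^3n\le r\le\sqrt F$, Theorem 3 allows $c\sqrt{F/r}$ anomalies in every slot and bursts of length $cT/r$. It gives
$$c\,r(F+T+k_ck_r)\ \le\ m^\star(1)\ \le\ C\,r(F+T+k_ck_r\log^2n).$$
The product $k_ck_r$ can be of order $T\sqrt F/r^{3/2}$, so bursts can dominate the sampling cost of the original program. With a small weight, the same bursts cost nothing.

## VI. Conclusions and Future Work

With spread-out routes, the number of flow counts needed for exact traffic and anomaly maps is governed by the nullity of the routing matrix. A weighted convex program attains the identifiability limit $rd$. In the setting of Theorem 3(c), the unweighted program needs order $rd(1+T/F)$.

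Three matters remain open. The dependence of Theorem 3(b) on $\varrho$, which is important when $L\ll F$, has not been optimized. The burst term is matched only up to $\log^2n$, and only when $\omega\asymp1$ and $\varepsilon^2\asymp d/F^2$. Finally, noise has not been treated.

## Appendix: Proofs of the Main Results

Three published estimates will be used.

**(T1)** [17]. Let $S$ be a sum of independent positive semidefinite $m\times m$ matrices, each of norm at most $\tau$. Then $\Pr\{\|S\|\ge u\}\le me^{-u/\tau}$ for $u\ge e^2\|\mathbb ES\|$. If $\mathbb ES=I$, then $\Pr\{S\not\succeq I/2\}\le me^{-1/(8\tau)}$.

**(T2)** Let $U$ be uniformly distributed, with $F>4r$, and let $P_1$ be a fixed orthogonal projector of rank $m$. With probability at least $1-4e^{-r/2}$, all unit vectors $x$ satisfy
$$\frac{\sqrt m-2\sqrt r}{\sqrt F+2\sqrt r}\le\|P_1Ux\|\le\frac{\sqrt m+2\sqrt r}{\sqrt F-2\sqrt r}.$$
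This is the Gaussian singular-value bound [18, Theorem II.13], applied to $U=\mathsf G(\mathsf G'\mathsf G)^{-1/2}$ with $\mathsf G$ standard Gaussian.

**(T3)** [19, Corollary 2.2 and Lemma 2.5]. Let $N$ be a centered Gaussian $F\times T$ matrix, and let $v^2$ be the spectral norm of the covariance matrix of its entries. Then
$$(\mathbb E\|N\|)^2\le C\big(\|\mathbb EN'N\|+\|\mathbb ENN'\|+v^2\log^3n\big).$$

### A. Unique Optimality Conditions

Let $U_\omega$ be the orthonormal polar factor of $DU\Sigma$. Then $U_\omega=DUM$ for an invertible $M$ with $M'U'D^2UM=I$. Since $\max\{\sigma,\omega\}^2I\preceq U'D^2U\preceq I$,
$$QU_\omega=QU(\omega M),\qquad\|\omega M\|\le\bar\omega,\qquad\sigma_{\min}(M)\ge1.\tag{4}$$
The subgradients of the nuclear norm at $DX_0$ are the matrices $U_\omega V'+W$ with $U_\omega'W=0$, $WV=0$, and $\|W\|\le1$. The next lemma adapts the usual certificate argument [1], [2], [16].

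**Lemma 3.** *Let $\sigma,\zeta>0$, and assume condition 1 of Proposition 1. Suppose $\Gamma=D(U_\omega V'+W)$ satisfies:*

- *C1) $U_\omega'W=0$, $WV=0$, and $\|W\|<1$.*
- *C2) $Q\Gamma=QS$ for some $S$ supported on $\Pi$.*
- *C3) $\mathcal P_\Omega\Gamma=\lambda\operatorname{sgn}(A_0)$ and $\|\mathcal P_{\Omega^c}\Gamma\|_\infty<\lambda$.*

*Then $(\mathrm P_\omega)$ recovers $(X_0,A_0)$.*

*Proof.* Let $(X_0+\Delta_X,A_0+\Delta_A)$ be feasible. The sum $\Delta_X+\Delta_A$ is fixed by $Q$ and vanishes on $\Pi$, so it is orthogonal to $\Gamma$ by C2. The subgradient inequalities show that the cost increases by at least
$$(1-\|W\|)\,\|(I-U_\omega U_\omega')D\Delta_X(I-VV')\|_*+(\lambda-\|\mathcal P_{\Omega^c}\Gamma\|_\infty)\,\|\mathcal P_{\Omega^c}\Delta_A\|_1.$$
If the cost does not increase, then $\Delta_A$ is supported on $\Omega$ and $\Delta_X(I-VV')=UZ_1$ for some $Z_1$. Therefore $\bar P\Delta_A(I-VV')=-\bar PUZ_1=0$, so $\Delta_A=0$.

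Now $P\Delta_X=0$, whence $PUZ_1=0$ and $Z_1=0$. Thus $\Delta_X=(\Delta_XV)V'$ is annihilated by both $R$ and $\mathcal P_\Pi$. It vanishes because $\zeta>0$. ∎

### B. Dual Certificate Construction

The following reduction removes the anomalies from the problem. Its $\ell_\infty$ contraction step follows [16], [20].

**Lemma 4.** *Assume (I), (II), and $\zeta>0$. Suppose a matrix $B$ satisfies:*

- *B1) $U'B=0$, $BV=0$, and $Q(U_\omega V'+B)=QS$ for some $S$ supported on $\Pi$.*
- *B2) $\|B\|\le1/2$.*
- *B3) $\omega\|B\|_\infty\le1/(9\kappa k)$.*

*Then $(\mathrm P_\omega)$ with $\lambda=1/(4\kappa k)$ recovers $(X_0,A_0)$ for all $A_0\in\mathcal A$.*

*Proof.* For $E$ supported on $\Omega$, put $\mathcal T(E):=\Theta E(I-VV')$. Then
$$\mathcal T(E)-E=(\Theta-I)E(I-VV')-EVV'.$$
Here $\|(\Theta-I)E\|_\infty\le k_c\beta\|E\|_\infty$ and $\|EVV'\|_\infty\le(k_r\mu r/T)\|E\|_\infty$. Every $F\times T$ matrix $Z$ obeys $\|ZVV'\|_\infty\le\sqrt T\gamma(V)\|Z\|_\infty\le\sqrt{\mu r}\|Z\|_\infty$. Hence (I) gives
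$$\|\mathcal T(E)-E\|_\infty\le\tfrac14\|E\|_\infty.\tag{5}$$
So $\mathcal P_\Omega\mathcal T$ is invertible on matrices supported on $\Omega$, and its inverse has $\ell_\infty$ operator norm at most $4/3$.

To verify condition 1 of Proposition 1, write any $E_1$ supported on $\Omega$ as $\mathcal P_\Omega\mathcal T(E)$. Then $\|E_1\|_{\rm F}^2=\langle\bar PE_1(I-VV'),\Theta E\rangle$, which proves the condition.

Next, put $\Gamma_1:=DU_\omega V'+\omega B$. Since $D^2=(1-\omega^2)P+\omega^2I$,
$$DU_\omega=(1-\omega^2)\tilde U\tilde U'U_\omega+\omega U(\omega M).$$
Thus $\gamma(DU_\omega)\le\frac54\sqrt{\mu r/F}$. By (II) and B3,
$$\|\Gamma_1\|_\infty\le\Big(\frac1{96}+\frac19\Big)\frac1{\kappa k}<\frac\lambda2.$$
Solve $\mathcal P_\Omega\mathcal T(E)=\lambda\operatorname{sgn}(A_0)-\mathcal P_\Omega\Gamma_1$. The solution has $\|E\|_\infty<2\lambda$. Define
$$W:=\omega D^{-1}B+\mathcal T(E),\qquad\Gamma:=D(U_\omega V'+W)=\Gamma_1+\mathcal T(E).$$

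Since $U'B=0$ and $U'D\Theta=U'\Theta=0$, one has $U_\omega'W=0$. Also $WV=0$. The bounds $\|\omega D^{-1}\|\le1$ and $\|E\|\le k\|E\|_\infty$ give $\|W\|<\frac12+2\kappa k\lambda=1$. This proves C1.

Condition C2 follows from $Q\Gamma=\omega QS$. Off $\Omega$, (5) bounds the entries of $\mathcal T(E)$ by $\lambda/2$, which proves C3. Lemma 3 applies. ∎

### C. Proofs of Theorem 1 and Proposition 1

Consider the map $S\mapsto QSV$ from matrices supported on $\Pi$ to $\{Z:RZ=0\}$. Its adjoint is $Z\mapsto\mathcal P_\Pi(ZV')$. If $\zeta>0$, there is therefore an $S$ supported on $\Pi$ with
$$QSV=QU_\omega,\qquad\|S\|_{\rm F}\le\frac{\|QU_\omega\|_{\rm F}}\zeta\le\frac{\omega\sqrt r}{\sigma\zeta}.$$
Put $B:=KQS(I-VV')$. By (1), B1 holds and $\|B\|\le2\omega\sqrt r/(\sigma^2\zeta)$. The restriction on $\omega$ gives B2 and B3. Lemmas 2 and 4 prove Theorem 1.

For Proposition 1, use the same $B$, and let $\mathcal T_0(E):=\bar PE(I-VV')$. This is an orthogonal projector that is injective on matrices supported on $\Omega$. Hence $\mathcal P_\Omega\mathcal T_0$ is invertible on those matrices. Let $E$, supported on $\Omega$, solve
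$$\mathcal P_\Omega\mathcal T_0(E)=\mathcal P_\Omega(\Gamma_0-DU_\omega V'-\omega B),$$
and take $W:=W_0+\omega D^{-1}B+\mathcal T_0(E)$. All equalities in C1–C3 hold.

As $\omega\to0$, one has $B\to0$. Also $DU_\omega V'\to\Gamma_0$, because the polar factor is continuous at the full-column-rank matrix $PU\Sigma$. Thus $E\to0$, and the strict inequalities in C1 and C3 hold for small $\omega$. ∎

### D. Proof of Theorem 2

Put $a:=\mu r/(\pi F)$ and $b:=\mu r/(\pi T)$. Expectations in this subsection are over $\Pi$. Steps 1–3 are valid for every $\pi\in(0,1]$.

*Step 1: Interpolation along one flow.* For $f\in\mathcal I$, let $\Pi_f$ be the diagonal $T\times T$ indicator of the slots in which $f$ is sampled. Define
$$\hat I_f:=\pi^{-1}V'\Pi_fV,\qquad\mathcal E_f:=\{\hat I_f\succeq I/2\},$$
$$\Xi_f:=1_{\mathcal E_f}\big(\pi^{-1}\Pi_fV\hat I_f^{-1}-V\big)=1_{\mathcal E_f}(I-VV')\pi^{-1}\Pi_fV\hat I_f^{-1}.$$
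These matrices are independent copies of a single matrix $\Xi$, with rows $\xi_t'$. They satisfy
$$V'\Xi=0,\qquad\|\Xi\|^2\le2/\pi,\qquad\mathbb E\,\Xi\Xi'\preceq4bI.\tag{6}$$
The second claim follows from $\|\pi^{-1}\Pi_fV\hat I_f^{-1}\|^2=\|\hat I_f^{-1}\|/\pi$. For the third, take a unit vector $y$ and put $z=(I-VV')y$. Then $\|\Xi_f'y\|\le2\|\pi^{-1}V'\Pi_fz\|$. Since $V'z=0$,
$$\mathbb E\|\pi^{-1}V'\Pi_fz\|^2=\frac{1-\pi}\pi\sum_tz_t^2\|v_t\|^2\le b.$$
Moreover, $\|\xi_t\|\le(2\delta_t/\pi+1)\gamma(V)$, where $\delta_t$ indicates that slot $t$ is sampled. Consequently,
$$\|\xi_t\|\le3\gamma(V)/\pi,\qquad\mathbb E\|\xi_t\|\le3\gamma(V),\qquad\mathbb E\|\xi_t\|^2\le9b.\tag{7}$$

*Step 2: The matrix $B$.* Let $H:=\Psi^\dagger U_\omega=\Psi^\dagger U(\omega M)$, with rows $h_f'$. These rows vanish outside $\mathcal I$, and
$$\Psi H=QU_\omega,\qquad\|H\|\le3\bar\omega,\qquad\gamma(H)\le2\bar\omega\sqrt{\mu r/F}.$$
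Let $N$ have rows $(\Xi_fh_f)'$ for $f\in\mathcal I$ and zero rows elsewhere. By (1),
$$G=K\Psi+(\bar P-\Theta)\operatorname{diag}(w),\qquad U'G=0,\qquad QG=\Psi,\qquad(I-\bar P)G=K\Psi.$$
Define
$$B:=GN-\bar PG\,\mathbb EN=G(N-\mathbb EN)+K\Psi\,\mathbb EN.\tag{8}$$
Then $U'B=0$, $BV=0$, and
$$Q(U_\omega V'+B)=Q\operatorname{diag}(w)(HV'+N).$$
On the event $\mathcal E:=\bigcap_{f\in\mathcal I}\mathcal E_f$, the matrix $HV'+N$ is supported on $\Pi$. Thus B1 holds.

The event $\mathcal E$ also implies $\zeta>0$. Indeed, let $Z=QZ$ and $\mathcal P_\Pi(ZV')=0$. The rows of $Z$ in $\mathcal I$ then vanish, so $\Psi'Z=0$, and $Z=0$ by (2).

*Step 3: Norm bounds.* Since the $\Xi_f$ are identically distributed, (6) gives $\mathbb EN'N=\mathbb E\,\Xi H'H\Xi'\preceq36\bar\omega^2bI$. By Jensen's inequality and the first form in (8),
$$\|B\|\le\|G\|\big(\|N\|+6\bar\omega\sqrt b\big).\tag{9}$$
The independent summands $\Xi_fh_fh_f'\Xi_f'$ of $N'N$ have norm at most $8\bar\omega^2a$. By (T1), with probability at least $1-n^{-4}$,
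$$\|N\|\le C\bar\omega\sqrt{b+a\log n}.\tag{10}$$

Entry $(g,t)$ of $G(N-\mathbb EN)$ is the sum over $f\in\mathcal I$ of the independent centered terms $G_{gf}h_f'(\xi_{f,t}-\mathbb E\xi_t)$. By (7), each term has magnitude at most $12\bar\omega\|G\|_\infty\sqrt{ab}$. The total variance is at most $\|G\|_\infty^2\mathbb E\|H\xi_t\|^2\le81\bar\omega^2\|G\|_\infty^2b$.

The remaining term in (8) equals $(U-J)(\omega M)\mathbb E\Xi'$. By (7) and (II), its entries have magnitude at most $6\mu r/(\sigma\sqrt{FT})\le1/(20\kappa k)$. Bernstein's inequality and a union bound now give, with probability at least $1-n^{-4}$,
$$\|B\|_\infty\le\frac1{20\kappa k}+C\bar\omega\|G\|_\infty\big(\sqrt{b\log n}+\sqrt{ab}\,\log n\big).\tag{11}$$

*Step 4: Conclusion.* If $\pi=1$, then $\mathcal E$ holds and $B=0$. Otherwise, (3) and (T1) give $\Pr(\mathcal E^c)\le Fre^{-1/(8b)}\le n^{-4}$. Bounds (9) and (10) give B2.

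Since $\|G\|\ge\|\Psi\|\ge1/3$ and $\omega\le\bar\omega$, condition (3) implies $\omega\sqrt{a\log n}\le1$. Thus (11) yields
$$\omega\|B\|_\infty\le\frac1{20\kappa k}+C\bar\omega\|G\|_\infty\sqrt{b\log n}\le\frac1{10\kappa k}.$$
None of these events involves $A_0$, so Lemma 4 completes the proof. ∎

### E. Proof of Theorem 3(b) and (c)

Constants here may depend on $\varrho$. The hypotheses imply $r\le c\min\{F,T\}$, so taking $c$ small makes $n$ large. "With high probability" means with probability tending to one as $n$ grows.

Choose $w$ satisfying (2) with $|\mathcal I|\le4d$, and with $w_f=0$ whenever $Q_{ff}=0$. Sample $\mathcal I\times[T]$ at rate
$$\pi=\min\Big\{1,\ C_0\frac rT\Big[1+\omega^2\Big(\frac TF+k^2\varepsilon^2\log^2n\Big)\Big]\Big\},$$
where $C_0$ is a large constant. Then $\mathbb E|\Pi|\le4d\pi T$ has the claimed size.

*Step 1: Incoherence.* Apply (T2) to $P$, which has rank at least $\varrho F$, and to $Q$. Apply it also to the lines spanned by the columns of $I$, $P$, $\Psi$, and $(\Psi^\dagger)'$, and likewise to the rows of $V$. Since $r\ge\log^3n$, with high probability
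$$\sigma^2\ge\varrho/4,\qquad\|QU\|^2\le C(d+r)/F,\qquad\gamma(V)^2\le Cr/T,$$
and the squared row norms of $U$, $PU$, $\Psi'U$, and $\Psi^\dagger U$ are at most $Cr/F$. As $\gamma(\tilde U)\le\gamma(PU)/\sigma$, the parameter $\mu$ can be taken to be a constant. Also $\bar\omega\le C\omega$.

Take $\Theta=\bar P\operatorname{diag}(P)^{-1}$ and $\kappa=1/\varrho$. Then $\beta\le C\varepsilon$, so (I) holds for small $c$. Condition (II) follows from $(k_cr/F)(k_rr/T)\le c^2$.

Let $\Lambda:=\operatorname{diag}(w_fQ_{ff}/P_{ff})$. By (2), $w_f\sqrt{Q_{ff}}\le1$, so $\|\Lambda\|\le1/\varrho$. Now
$$G=K\Psi-\bar P\Lambda=(\Psi-P\Lambda)-JU'\Psi+\tilde U\tilde U'\Lambda.$$
The matrix $\Psi-P\Lambda$ has zero diagonal, which is what cancels the sampling spikes. Its off-diagonal entries are $-P_{fg}w_g/P_{gg}$. The last two matrices have entries of magnitude at most $Cr/F$. Hence
$$\|G\|\le C,\qquad\|G\|_\infty\le C\varepsilon.$$

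Use $B$ from (8). If $\pi=1$, then $B=0$ and Lemma 4 applies. Otherwise,
$$\max\{b,\ \omega^2a,\ \omega^2k^2\varepsilon^2b\log^2n\}\le\mu/C_0.\tag{12}$$
Bounds (11) and (12) give B3 for large $C_0$.

With high probability, every flow in $\mathcal I$ is sampled in at least $0.9\pi T\ge0.9C_0r$ slots. Conditionally on such a $\Pi$, apply (T2) to $V$ and each $\Pi_f$. This shows that $\mathcal E$ holds with high probability. It remains to prove B2, which requires removing the logarithm from (10).

*Step 2: Spectral norm.* By (6) and (T1), with high probability
$$\Big\|\sum_{f\in\mathcal I}\Xi_f\Xi_f'\Big\|\le C\Big(db+\frac{\log n}\pi\Big).\tag{13}$$
Fix $(V,\Pi)$ satisfying (13), and write $\mathcal N$ for the linear map $H\mapsto N$. Let the columns of $O_0$ be an orthonormal basis of $\ker R$, and put $Z:=O_0'U_\omega$. By (4) and Step 1, $\|Z\|^2\le C\omega^2(d+r)/F$ with high probability.

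An orthogonal transformation of $\ker R$ commutes with $D$ and preserves the law of $U$. Therefore $N$ has the law of $\mathcal N(\Psi^\dagger O_0OZ)$, where $O$ is an independent uniform $d\times d$ orthogonal matrix. Fix $Z$ satisfying the preceding bound.

The next comparison is standard; see [21]. Let $\mathsf G_1\in\mathbb R^{d\times d}$ and $\mathsf G_2\in\mathbb R^{F\times d}$ be standard Gaussian. In the polar decomposition $\mathsf G_1=O(\mathsf G_1'\mathsf G_1)^{1/2}$, the factors are independent. The second has mean $sI$, with $s$ at least an absolute constant times $\sqrt d$. Also, since $\|\Psi^\dagger\|\le3$, the matrix $3\mathsf G_2$ has the law of $\Psi^\dagger O_0\mathsf G_1$ plus an independent centered Gaussian matrix. Two applications of Jensen's inequality give
$$\mathbb E\|\mathcal N(\Psi^\dagger O_0OZ)\|\le\frac C{\sqrt d}\,\mathbb E\|\hat N\|,\qquad\hat N:=\mathcal N(\mathsf G_2Z).$$

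The rows of $\hat N$ are independent, with covariances $\Xi_fZ'Z\Xi_f'$. Thus
$$\|\mathbb E\hat N'\hat N\|\le\|Z\|^2\Big\|\sum_f\Xi_f\Xi_f'\Big\|,\qquad\|\mathbb E\hat N\hat N'\|\le\frac{2\min\{d,r\}\|Z\|^2}\pi,\qquad v^2\le\frac{2\|Z\|^2}\pi.$$
Apply (T3), using (13) and $\log^3n\le\min\{d,r\}$:
$$\big(\mathbb E\|\mathcal N(\Psi^\dagger O_0OZ)\|\big)^2\le C\omega^2\,\frac{d+r}{Fd}\Big(db+\frac{\min\{d,r\}}\pi\Big)\le C\omega^2(a+b).$$
By Markov's inequality, $\|N\|\le C\omega\sqrt{a+b}$ outside an additional event of probability $1/100$. Bounds (9) and (12) now give B2. The total failure probability is less than $1/12$, so Lemma 4 proves (b).

Under the hypothesis of (c),
$$k^2\varepsilon^2\log^2n\le c^2(1+T/F)\frac{\log^2n}r\le1+T/F.$$
Part (c) therefore follows from (a) and (b). ∎

### F. Proof of Theorem 3(a)

Let $\Pi$ be adequate. Choose $A_0$ to be a $k_c\times k_r$ block of ones, padded with zeros. Let $\mathcal S$ be the event that $(X_0,A_0)$ is optimal, so that $\Pr(\mathcal S)\ge11/12$.

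On $\mathcal S$, the optimality conditions provide a matrix $\tilde\Gamma$, and a matrix $S$ supported on $\Pi$, such that
$$\tilde\Gamma V=U_\omega,\qquad\|\tilde\Gamma\|\le1,\qquad D\tilde\Gamma\in\lambda\,\partial\|A_0\|_1,\qquad Q\tilde\Gamma=QS.\tag{14}$$

*First term.* Condition on $(V,\Pi)$ with $|\Pi|<rd$. Some nonzero $Z_0=QZ_0$ is orthogonal to every $QSV$ with $S$ supported on $\Pi$. Thus (14) forces $\langle Z_0,U_\omega\rangle=0$.

This inner product is a real-analytic function of $U$ on the Stiefel manifold, which is connected because $r<F$. It is not identically zero. To see this, choose $j$ with $Z_0e_j\ne0$. Take column $j$ of $U$ parallel to $Z_0e_j$, and complete $U$ with eigenvectors of $D$. Then $U_\omega=U$, and reversing the sign of column $j$ changes the inner product.

The zero set therefore has measure zero. Hence $|\Pi|\ge rd$ almost surely on $\mathcal S$, and $\mathbb E|\Pi|\ge11rd/12$.

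*Remaining terms.* The matrix $D\tilde\Gamma$ has norm at most one and equals $\lambda$ on the block. So $\lambda k\le1$ and $\|D\tilde\Gamma\|_\infty\le1/k$. The matrix $Q\tilde\Gamma=\omega^{-1}QD\tilde\Gamma$ has rank at most $d$ and norm at most one. Consequently,
$$\|Q\tilde\Gamma\|_{\rm F}^2\le\theta:=\min\Big\{d,\ \frac{FT}{\omega^2k^2}\Big\}.$$

Let $P_t$ project onto $\operatorname{span}\{Qe_f:(f,t)\in\Pi\}$. Define
$$x:=\|QU\|_{\rm F}^2,\qquad y:=\sum_t\|P_tU_\omega v_t\|^2,\qquad z:=\|QU_\omega\|_{\rm F}^2.$$
By (4), $z\ge\omega^2x>0$ almost surely. By (14), column $t$ of $Q\tilde\Gamma$ is fixed by $P_t$. Hence $z=\langle Q\tilde\Gamma,U_\omega V'\rangle\le\sqrt{\theta y}$ on $\mathcal S$, and
$$\omega^2x\,1_{\mathcal S}\le\theta\,y/z.\tag{15}$$

Average the right side first over $V$, using $\mathbb Ev_tv_t'=I/T$. Then average over orthogonal transformations of $\ker R$. These preserve $z$ and the law of $U_\omega$, and they average $P_t$ to $(\operatorname{rank}P_t/d)Q$. Since $\sum_t\operatorname{rank}P_t\le|\Pi|$,
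$$\mathbb E[y/z]\le\frac{\mathbb E|\Pi|}{dT}.$$

For the left side, $\mathbb Ex=rd/F$ and
$$\mathbb Ex^2\le r^2\,\mathbb E\|QUe_1\|^4=\frac{r^2d(d+2)}{F(F+2)}\le3(\mathbb Ex)^2.$$
The Cauchy–Schwarz inequality gives $\mathbb E[x1_{\mathcal S}]\ge\mathbb Ex-\sqrt{\mathbb Ex^2/12}\ge rd/(2F)$. Taking expectations in (15) yields
$$\mathbb E|\Pi|\ge\frac{\omega^2rd^2T}{2F\theta}=\frac{rd}2\max\Big\{\frac{\omega^2T}F,\ \frac{\omega^4k^2d}{F^2}\Big\}.\qquad∎$$
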